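# The Optimal Average-Case Redundancy of Generalized Independent Component Analysis over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized independent component analysis (ICA) relabels the $m=q^d$ words of a random vector so as to minimize the total correlation of its $d$ components. Painsky, Rosset and Feder proved that for binary components, sorting the probabilities leaves at most $0.0162+O(1/m)$ bits, on average over the uniform simplex. In this work we study the best possible relabeling. We prove that for every $q$ its cost converges to a strictly positive constant $L_q$, and we give a variational formula for this constant. In the binary case we show that
$$0.00684<L_2<0.00687\quad\text{bits}.$$
The upper bound is attained by an explicit weighted order permutation, which again requires only sorting. For larger alphabets we show that $L_q$ is of order $q^{-4}$ up to logarithmic factors, whereas the ordinary order permutation costs $\Omega(1/(q\ln q))$.

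## 1 Introduction

A source over a large alphabet is easier to encode when it is split into small components that are encoded separately. The price is the total correlation of these components, and it depends on how the source symbols are labeled. Finding the best labeling is the minimum entropy coding problem of Barlow et al. [1].

The central guarantee of Painsky's thesis [2] is that this price is small for a typical source. It is an upper bound for one greedy labeling, and it leaves three questions open. Does the optimal cost vanish as the dimension grows? If it does not, what is its value, and can a simple transformation approach it? How much do we gain from larger components?

We address these questions in turn. In Section 4 we reduce the average-case problem to a variational problem on the real line. In Section 5 we determine the binary constant to within half a percent, using a sorting rule that lowers the known bound by more than $57\%$. In Section 6 we find the exact exponent at which the cost decays with the alphabet size. Two numerical evaluations are left to the appendices.

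## 2 Previous Work

Early approaches to Barlow's problem, such as [3], are heuristic. Yeredor [4] studied the related problem of recovering independent sources from a linear mixture over a finite field. Painsky, Rosset and Feder [5] considered arbitrary invertible transformations. They bounded the objective by linear functions, each of which is minimized by sorting. The score permutations that we use below are solutions of such linear problems.

The work closest to ours concerns the *order permutation* $g_{ord}$, which assigns the sorted probabilities to the words in lexicographic order. For binary components and $d\ge10$, its expected cost is below $0.0162+O(1/m)$ bits ([2, Theorem 4], [6, Theorem 2]). The thesis also gives a block-wise version, and [7] compares the same constant with the performance of linear transformations. We are not aware of a smaller constant, or of a positive asymptotic lower bound that holds for all transformations.

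## 3 Notation and Problem Formulation

Entropies are in nats, unless a value is marked as bits. We write $h_b$ for the binary entropy, $\gamma$ for Euler's constant and $K_m$ for the $m$th harmonic number. A real random variable $S$ has survival function $\bar F_S(x)=P(S>x)$ and quantile function $Q_S$. Throughout, $Z$ is a standard exponential variable and $G=\ln Z$. We also use
$$D(u\|v)=u\ln(u/v)-u+v.$$
It satisfies $D(u\|v)\le (u-v)^2/v$, and $D(u\|v)\ge (u-v)^2/2$ when $u,v\le1$.

Let $\underline X\sim\underline p$ take values in $\{0,\dots,q-1\}^d$, and put $m=q^d$. For a permutation $g$ of the words, the cost of $\underline Y=g(\underline X)$ is
$$C(\underline p,g)=\sum_{j=1}^dH(Y_j)-H(\underline X).$$
We denote a minimizer by $g_{opt}$. The vector $\underline p$ is drawn uniformly from the simplex, and $\mathbb E_{\underline p}$ is the corresponding expectation. Equivalently, $\underline p$ is a normalized vector of $m$ independent copies of $Z$. We use two known identities [2, Section 4.2]. If $p_{(1)}\le\dots\le p_{(m)}$ are the sorted probabilities, then
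$$\mathbb E_{\underline p}H(\underline X)=K_m-1,\qquad \bar p_i:=\mathbb E_{\underline p}\,p_{(i)}=\frac{K_m-K_{m-i}}m.\tag{1}$$

## 4 Average-case Optimal Representation

A *score* is a real function of the form $s(\underline y)=\sum_js_j(y_j)$. Its *score permutation* $g_s$ assigns the $i$th smallest probability to the word with the $i$th smallest score, breaking ties arbitrarily. With $s$ we associate the variable $S=s(\underline U)$, where $\underline U$ is a uniformly distributed word. Let $\mathcal S_q$ be the collection of all such variables, in all dimensions. Define
$$J(S)=1-\gamma-\int_0^1Q_Z(u)Q_S(u)\,du+\ln\mathbb Ee^S,\qquad L_q=\inf_{S\in\mathcal S_q}J(S).\tag{2}$$

The functional $J$ is defined whenever $S^2$ and $e^S$ are integrable, and it is unchanged by adding a constant to $S$. Since $\|Q_S-Q_{S'}\|_2\le\|S-S'\|_2$, we have $J(S_k)\to J(S)$ whenever $S_k\to S$ in mean square and $\mathbb Ee^{S_k}\to\mathbb Ee^S$.

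Put $\Lambda(v)=\int_{1-v}^1Q_Z=v-v\ln v$. Integrating over the level sets of $Q_S$ gives
$$\int_0^1Q_ZQ_S=\int_{\mathbb R}\big[\Lambda(\bar F_S(x))-1_{\{x<0\}}\big]dx=\mathbb ES-\int_{\mathbb R}\bar F_S\ln\bar F_S.\tag{3}$$
The last term is the cumulative residual entropy of Rao et al. [8]. We begin with the cost of a single score.

**Proposition 1.** *Every score satisfies*
$$\mathbb E_{\underline p}C(\underline p,g_s)\le J(S)+\frac{\max s-\min s}{2m}.$$

**Proof.** Write $C(\underline p,g)=\ln m-H(\underline X)-R(\underline p,g)$, where $R(\underline p,g)=\sum_j(\ln q-H(Y_j))$. Gibbs' variational principle, applied to each component, gives
$$R(\underline p,g)=\sup_s\big\{\mathbb E\,s(\underline Y)-\ln\mathbb Ee^S\big\}.\tag{4}$$

By (1), the $k$ largest entries of $\underline{\bar p}$ sum to $\frac km(1+K_m-K_k)$. The sequence $K_k-\ln k$ decreases to $\gamma$ and exceeds it by less than $1/(2k)$. Hence this sum lies between $\Lambda(k/m)-1/(2m)$ and $\Lambda(k/m)$. Let $s_{(i)}$ be the sorted scores. Summation by parts yields
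$$0\le\int_0^1Q_ZQ_S-\sum_i\bar p_is_{(i)}\le\frac{\max s-\min s}{2m}.\tag{5}$$
Under $g_s$, the average of $\mathbb E\,s(\underline Y)$ over $\underline p$ is $\sum_i\bar p_is_{(i)}$. The claim follows from (1), (4), (5) and the inequality $\ln m-K_m+1<1-\gamma$. ∎

We now show that adapting the score to $\underline p$ gives no asymptotic gain.

**Theorem 1.** *For all $q\ge2$ and $d\ge1$,*
$$\mathbb E_{\underline p}C(\underline p,g_{opt})\ge L_q-5q\sqrt{K_m/m}.$$
*Moreover, for fixed $q$,*
$$\lim_{d\to\infty}\mathbb E_{\underline p}\big|C(\underline p,g_{opt})-L_q\big|=0.$$

**Proof.** We may assume that $\underline p$ is sorted. Apply the same permutation $g$ to $\underline p$ and to $\underline{\bar p}$, and let $z$ and $\bar z$ be the resulting densities with respect to the uniform law. Norms in this proof are $L^2$ norms under that law. The distance $\epsilon=\|z-\bar z\|$ does not depend on $g$. We have
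$$\|\bar z\|^2=\frac1m\sum_{k,l=1}^m\frac{\min(k,l)}{kl}=2-\frac{K_m}m,\qquad \mathbb E_{\underline p}\|z\|^2=\frac{2m}{m+1}.$$
Therefore $\|\bar z-1\|\le1$ and $\mathbb E_{\underline p}\epsilon^2=\mathbb E_{\underline p}\|z\|^2-\|\bar z\|^2\le K_m/m$.

For a function $f$ of $\underline U$, write $f_j=\mathbb E[f\mid U_j]$. With $\phi(u)=u\ln u-u+1$ we have $R(\underline p,g)=\sum_j\mathbb E\phi(z_j)$. Each value of $\bar z_j$ is an average of $m/q$ of the numbers $m\bar p_i\ge i/m$, so $\bar z_j\ge1/(2q)$. For $v\ge1/(2q)$,
$$\phi(u)-\phi(v)=(u-v)\ln v+D(u\|v)\le2q\big(|u-v||v-1|+(u-v)^2\big).$$
If $f$ has mean zero, Bessel's inequality gives $\sum_j\|f_j\|^2\le\|f\|^2$. We apply this to $z-\bar z$ and $\bar z-1$, and use the Cauchy–Schwarz inequality. This shows that, simultaneously for all $g$,
$$R(\underline p,g)\le R(\underline{\bar p},g)+2q(\epsilon+\epsilon^2).$$

By (4), the rearrangement inequality and (5), $R(\underline{\bar p},g)\le1-\gamma-L_q$. Hence
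$$C(\underline p,g_{opt})\ge L_q+\big[\ln m-H(\underline X)-(1-\gamma)\big]-2q(\epsilon+\epsilon^2).\tag{6}$$
The bracket has expectation at least $-1/(2m)$, and the first claim follows.

Any fixed score extends to higher dimensions by adding zero terms. Proposition 1 and the first claim therefore give $\mathbb E_{\underline p}C(\underline p,g_{opt})\to L_q$. Since $\mathbb EZ\ln Z=1-\gamma$, the law of large numbers shows that the bracket in (6) tends to zero in probability. Thus the bounded variable $(L_q-C(\underline p,g_{opt}))_+$ tends to zero in mean. Together with convergence of the expectations, this proves the second claim. ∎

In other words, in high dimension almost all sources have nearly the same optimal cost. It remains to evaluate it.

## 5 The Binary Case

### 5.1 The Weighted Order Permutation

The order permutation gives each bit half the weight of the previous one. We suggest giving eighteen of the bits a common, moderate weight. For $d\ge22$ let
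$$w(\underline y)=y_1+\dots+y_{18}+\sum_{j=19}^d2^{22-j}y_j.$$
We call $g_w$ the *weighted order permutation*. It is computed by sorting, in $O(d2^d)$ operations.

For a variable $S$ that is symmetric about zero, (3) and integration by parts give
$$\int_0^1Q_ZQ_S=\int_0^\infty h_b(\bar F_S(x))\,dx,\qquad \mathbb Ee^S=1+2\int_0^\infty\bar F_S(x)\sinh x\,dx.\tag{7}$$

**Theorem 2.** *For $q=2$ and $d\ge22$,*
$$\mathbb E_{\underline p}C(\underline p,g_w)<0.00687+O(1/m)\quad\text{bits}.$$
*Moreover, $L_2<0.00687$ bits.*

**Proof.** Evaluate $w$ on an infinite sequence of fair bits, and call the result $W$. It is the sum of a Binomial$(18,\frac12)$ variable and an independent uniform variable on $[0,16]$. Put $\delta=0.196$ and $S=\delta(W-17)$. Then $S$ is symmetric, and
$$\ln\mathbb Ee^S=18\ln\cosh\frac\delta2+\ln\frac{\sinh8\delta}{8\delta}<0.4669212.$$
The distribution function of $W$ is piecewise linear, so the entropy integral in (7) is a finite sum of elementary terms. Appendix A shows that it exceeds $4.51503\,\delta>0.8849458$. Since $1-\gamma<0.4227844$,
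$$J(S)<0.0047598\text{ nats}<0.00687\text{ bits}.$$

Let $S^{(d)}$ be defined in the same way from the first $d$ bits. Then $0\le S-S^{(d)}\le2^{22}\delta/m$, so $J(S^{(d)})\le J(S)+2^{22}\delta/m$. Both claims follow from (2) and Proposition 1, applied to the score $\delta(w-17)$. ∎

### 5.2 Lower Bound on Generalized Binary ICA

Next, we show that no transformation does appreciably better. The obstruction is that a binary score is always symmetric, while $\ln Z$ is skewed.

**Theorem 3.** *We have $L_2>0.00684$ bits. Consequently, for $q=2$,*
$$\mathbb E_{\underline p}C(\underline p,g_{opt})>0.00684-O\big(\sqrt{d/m}\big)\quad\text{bits}.$$

**Proof.** Let $S\in\mathcal S_2$. After centering, $S$ is a sum of independent symmetric variables, so (7) applies. Put $b=1/\mathbb Ee^S$. Then
$$1-\gamma-J(S)=1-b+\ln b+\int_0^\infty\big[h_b(\bar F_S(x))-2b\bar F_S(x)\sinh x\big]dx.$$
Since $h_b(v)-\lambda v\le\ln(1+e^{-\lambda})$ for all $v\in[0,1]$, the right-hand side is at most
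$$\Phi(b)=1-b+\ln b+\int_0^\infty\ln\big(1+e^{-2b\sinh x}\big)dx.$$

Differentiate, substitute $v=b\sinh x$ and integrate by parts. This gives
$$b\,\Phi'(b)=1-\int_0^\infty\frac{\sqrt{v^2+b^2}}{\cosh^2v}\,dv.$$
This expression decreases in $b$, so $\Phi$ is concave as a function of $\ln b$. Appendix B gives the following values, each with an error of at most $3\cdot10^{-7}$:
$$\Phi(0.6225)=0.4180324,\qquad\Phi(0.625)=0.4180362,\qquad\Phi(0.6275)=0.4180329.$$

The middle value is the largest, so the maximum lies between the outer points. The two spacings in $\ln b$ differ by less than one percent. A concave function lies below the extension of any chord, and therefore
$$\max_b\Phi(b)\le0.4180365+1.01\,(0.4180365-0.4180321)<0.418041.$$
Since $1-\gamma>0.4227843$, we obtain $L_2\ge0.0047433$ nats, which exceeds $0.00684$ bits. The second claim follows from Theorem 1. ∎

Hence, in the limit, the weighted order permutation is within $3\cdot10^{-5}$ bits of the best of all $(2^d)!$ permutations.

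### 5.3 Block-wise Weighted Order Permutation

The block construction of [2, Section 4.3] carries over. Fix $22\le\ell\le d$. Partition the words according to their first $d-\ell$ bits, and apply the $\ell$-dimensional permutation $g_w$ inside each block.

**Corollary 1.** *This transformation takes $O(\ell2^d)$ operations, and its expected cost is below $0.00687+O(2^{-\ell})$ bits.*

**Proof.** Given the masses of the blocks, the normalized probabilities in each block are uniform on their simplex. In (4), use the score $\delta(w-17)$ of the last $\ell$ bits. Its expected value is the same as in dimension $\ell$, while $\ln m-\mathbb E_{\underline p}H(\underline X)<1-\gamma$ in every dimension. The proofs of Proposition 1 and Theorem 2 now apply, with $2^\ell$ in place of $m$ in the error terms. ∎

## 6 Generalized ICA over Larger Alphabets

We now let the alphabet of each component grow. The case $q=2^k$ corresponds to encoding groups of $k$ bits together.

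**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for every $q\ge2$,*
$$\frac{c_1}{q^4\ln^4q}\le L_q\le\frac{c_2\ln^{15}q}{q^4}.$$

It suffices to prove the theorem for large $q$. Indeed, $\mathcal S_q\subseteq\mathcal S_{q^k}$ gives $L_{q^k}\le L_q\le J(0)$, so the remaining values of $q$ affect only the constants. Implied constants in this section are absolute, unless they carry a subscript.

Both bounds rest on writing $J$ as a divergence between survival functions. Divergences of this kind appear in goodness-of-fit testing [9].

**Proposition 2.** *Suppose that $\mathbb Ee^S=1$, and let $\Delta=\bar F_S-\bar F_G$, where $\bar F_G(x)=\exp(-e^x)$. Then*
$$J(S)=\int_{\mathbb R}D\big(\bar F_S(x)\,\|\,\bar F_G(x)\big)dx\ge\tfrac12\|\Delta\|_2^2.$$

**Proof.** We have $1-\gamma=\int Q_ZQ_G$. By (3), $J(S)=\int[\Lambda(\bar F_G)-\Lambda(\bar F_S)]$. Now use the identity $\Lambda(v)-\Lambda(u)=D(u\|v)+(u-v)\ln v$. The last term contributes $-\int\Delta(x)e^x\,dx=\mathbb EZ-\mathbb Ee^S=0$. ∎

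### 6.1 The Lower Bound

We first show that each term of a good score has a range of at most about $\ln q$. We then show that a sum of such terms cannot follow the left tail of $G$ beyond about $-2\ln q$. The second step uses two independent copies of the score, in the spirit of Ginibre's duplicate-variable method [10].

**Proof of the lower bound.** Let $S=\sum_jS_j\in\mathcal S_q$, normalized so that $\mathbb Ee^S=1$. We may assume that $J(S)\le q^{-4}$.

*Step 1: the ranges.* The function $\bar F_S$ is monotone and $\bar F_G$ is $1$-Lipschitz. Therefore $\|\Delta\|_\infty^3/3\le\|\Delta\|_2^2\le2q^{-4}$, and $\|\Delta\|_\infty\le1/(4q)$ for large $q$.

Let $\mu$ be a median of $S-S_j$. Each value of $S_j$ has probability at least $1/q$. By independence, each of the events $\{S\le\min S_j+\mu\}$ and $\{S\ge\max S_j+\mu\}$ has probability at least $1/(2q)$. The corresponding events for $G$ thus have probability at least $1/(4q)$. It follows that $\min S_j+\mu\ge-\ln4q$ and $\max S_j+\mu\le\ln\ln4q$. Hence
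$$\max S_j-\min S_j\le T:=\ln(4q\ln4q).$$

*Step 2: a positivity property.* Put $\omega=\pi/(2T)$, and let $S'=\sum_jS_j'$ be an independent copy of $S$. Condition on all the unordered pairs $\{S_j,S_j'\}$. Then $S+S'$ is fixed, while the differences $S_j-S_j'$ have independent fair signs. The conditional mean of $\cos\omega(S-S')$ is therefore $\prod_j\cos\omega(S_j-S_j')$, which is non-negative by Step 1.

For $\eta\in(0,1)$, define
$$\kappa(x)=\frac{e^x}\eta\exp\Big(-\frac{e^x}\eta\Big),\qquad\Psi(x,x')=\kappa(x+x')\cos\omega(x-x').$$
Since $\kappa\ge0$, we conclude that $\mathbb E\Psi(S,S')\ge0$.

*Step 3: comparison with $G$.* Let $\psi(x)=\mathbb E\Psi(x,G)$. With $y=e^x/\eta$, a gamma integral gives
$$\psi(x)=\operatorname{Re}\big[\eta^{i\omega}\,\Gamma(2-i\omega)\,y^{1+i\omega}(1+y)^{-2+i\omega}\big].\tag{8}$$
Thus $\psi'(x)=O(y/(1+y)^2)$, and $\|\psi'\|_2=O(1)$. Also,
$$\partial_x\partial_{x'}\Psi(x,x')=(\omega^2\kappa+\kappa'')(x+x')\,\cos\omega(x-x'),$$
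where $\|\omega^2\kappa+\kappa''\|_1=O(1)$. Both estimates are uniform in $\eta$.

For smooth $f$ with bounded derivative, $\mathbb Ef(S)-\mathbb Ef(G)=\int f'\Delta$. Applying this in each variable, we get
$$\mathbb E\Psi(S,S')=\mathbb E\psi(G)+2\int\psi'\Delta+\iint\Delta(x)\Delta(x')\,\partial_x\partial_{x'}\Psi\,dx\,dx'.$$
By the Cauchy–Schwarz and Young inequalities, the last two terms are $O(\|\Delta\|_2)$ and $O(\|\Delta\|_2^2)$. Since $\|\Delta\|_2\le1$, Step 2 implies
$$-\mathbb E\psi(G)\le O(\|\Delta\|_2).\tag{9}$$

*Step 4: $G$ violates the positivity property.* By (8),
$$\mathbb E\psi(G)=\eta\operatorname{Re}\Big[\eta^{i\omega}\,\Gamma(2-i\omega)\int_0^\infty y^{1+i\omega}(1+y)^{-2+i\omega}e^{-\eta y}dy\Big].$$
On $[1,1/\eta]$ the integrand is $y^{-1+2i\omega}+O(y^{-2}+\eta)$, and the rest of the integral is $O(1)$. Since $\Gamma(2-i\omega)=1+O(\omega)$, we obtain
$$\mathbb E\psi(G)=\eta\Big[\frac{\sin(\omega\ln(1/\eta))}\omega+O(1)\Big].$$

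Choose $\ln(1/\eta)=2T+\theta$, where $\theta$ is a sufficiently large absolute constant. For large $q$, the first term in the bracket is $-\sin(\omega\theta)/\omega\le-\theta/2$. Hence $\mathbb E\psi(G)\le-\eta$. By (9) and Proposition 2,
$$J(S)=\Omega(\eta^2)=\Omega(e^{-4T})=\Omega\big((q\ln q)^{-4}\big).\qquad∎$$

### 6.2 The Upper Bound

Euler's product
$$\Gamma(1+\sigma)=\prod_{k\ge1}\frac{(1+1/k)^\sigma}{1+\sigma/k}$$
is the classical statement that $Z$ is distributed as a normalized product of the $k$th roots of independent uniform variables. We imitate each uniform variable with two $q$-ary components.

We use the following theorem of Bondarenko, Radchenko and Viazovska [11, Theorem 1]. There is a constant $c_0$ such that, for every $n\ge1$ and every $N\ge c_0n^2$, the unit sphere in $\mathbb R^3$ contains $N$ points on which each polynomial of degree at most $n$ has the same average as on the sphere. A coordinate of a uniform point on this sphere is uniformly distributed. Hence the same statement holds for any interval, if repeated points are allowed. Equal-weight quadrature of this size on an interval goes back to Bernstein.

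Set $n=2\lceil80\ln q\rceil$ and $\mathcal D=\{\sigma\in\mathbb C:|\sigma|\le n,\ \operatorname{Re}\sigma\ge-1/n\}$.

**Lemma 1.** *For large $q$ there are a number $\tau=\Theta(n^4/q^2)$ and independent positive variables $A,B$, each a function of one uniform $q$-ary symbol, such that $V=AB$ satisfies*
$$(1+\sigma)\,\mathbb EV^\sigma=1+O(\tau)\qquad\text{for all }\sigma\in\mathcal D.$$

**Proof.** Put $N=\lceil c_0n^2\rceil$, $t=32N/(q-32N)$ and $\tau=t^2$. Note that $|u^\sigma|\le e$ for $u\in[\tau,1]$ and $\sigma\in\mathcal D$.

Let $B=t$ with probability $32N/q=t/(1+t)$, and let $B=1$ otherwise. If $A_0$ is uniform on $[t,1]$ and independent of $B$, then $A_0B$ is exactly uniform on $[\tau,1]$. Consequently,
$$(1+\sigma)\,\mathbb E(A_0B)^\sigma=\frac{1-\tau^{1+\sigma}}{1-\tau}=1+O(\tau).$$

It remains to discretize $A_0$. Write $q=\sum_iN_i$ with integers $N\le N_i<2N$. Split $[t,1]$ into intervals of lengths $(1-t)N_i/q\le t/16$. In the $i$th interval, place $N_i$ equal-weight quadrature points of degree $n$. Let $A$ be a uniform choice from this list of $q$ points.

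Consider an interval with left endpoint $u_0$. On the complex disc $|u-u_0|\le u_0/2$ we have $|u^\sigma|\le e\,2^n$, and the interval lies within one eighth of the radius of this disc. By Cauchy's estimates, the Taylor polynomial of degree $n$ approximates $u^\sigma$ on the interval to within $O(4^{-n})$. Hence $\mathbb EA^\sigma=\mathbb EA_0^\sigma+O(4^{-n})$. Since $n4^{-n}=O(\tau)$, the lemma follows. ∎

**Proof of the upper bound.** Take independent copies $V_k$ of $V$, and let
$$S=\sum_{k\ge1}\Big(\frac1k\ln V_k-\ln\mathbb EV^{1/k}\Big).$$
The partial sums belong to $\mathcal S_q$. The $k$th term is bounded by $O_q(1/k)$ and has mean $O_q(1/k^2)$. Hence the series converges in mean square. By Hoeffding's lemma, each exponential moment of the partial sums stays bounded, so these moments also converge. Therefore $\mathbb Ee^S=1$ and $L_q\le J(S)$. We estimate $M(\sigma)=\mathbb Ee^{\sigma S}$, where $\sigma=a+i\xi$.

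*Step 1: low frequencies.* By Lemma 1, $r(\sigma)=\ln((1+\sigma)\mathbb EV^\sigma)$ is analytic and $O(\tau)$ on $\mathcal D$, with $r(0)=0$. The set $\mathcal D$ contains the disc of radius $1/n$ about zero. The Schwarz lemma therefore gives
$$r(\zeta)=O(\tau n|\zeta|)\quad(\zeta\in\mathcal D),\qquad r(\zeta)-r'(0)\zeta=O(\tau n^2|\zeta|^2)\quad(|\zeta|\le1/n).$$
For $\sigma\in\mathcal D$, Euler's product yields
$$M(\sigma)=\Gamma(1+\sigma)\exp\sum_{k\ge1}\big[r(\sigma/k)-\sigma r(1/k)\big].$$
A term with $k\le n^2$ is $O(\tau n|\sigma|/k)$. For $k>n^2$ the linear parts cancel, and the term is $O(\tau n^3|\sigma|/k^2)$. The sum is thus $O(\tau n^2|\sigma|)=o(1)$, and
$$|M(\sigma)-\Gamma(1+\sigma)|=O(\tau n^2|\sigma|)\,\Gamma(1+a)\qquad(\sigma\in\mathcal D).\tag{10}$$
In particular, $M(a)\le2\Gamma(1+a)$ for $-1/n\le a\le n$.

*Step 2: high frequencies.* Let $-1/n\le a\le n/2\le|\xi|$. Then
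$$\frac{|M(\sigma)|}{M(a)}=\prod_k\frac{|\mathbb EV^{\sigma/k}|}{\mathbb EV^{a/k}},$$
and every factor is at most one. For $|\xi|\le k\le2|\xi|$ we have $\sigma/k\in\mathcal D$, and Lemma 1 bounds the factor by
$$(1+O(\tau))\frac{1+a/k}{|1+\sigma/k|}\le(1+O(\tau))\sqrt{16/17}\le e^{-1/40}.$$
Hence $|M(\sigma)|=O(e^{-|\xi|/40})\,\Gamma(1+a)$. The same argument applied to Euler's product gives this bound for $|\Gamma(1+\sigma)|$.

*Step 3: inversion.* For $a>-1$,
$$\int_{\mathbb R}e^{\sigma x}\Delta(x)\,dx=\frac{M(\sigma)-\Gamma(1+\sigma)}\sigma.$$
We apply Fourier inversion in $\xi$, using (10) for $|\xi|\le n/2$ and Step 2 otherwise. Since $e^{-n/80}\le q^{-2}=O(\tau)$, we get
$$|\Delta(x)|=O(\tau n^3)\,\Gamma(1+a)\,e^{-ax}\qquad(-1/n\le a\le n/2).\tag{11}$$
This holds for almost every $x$, and then for every $x$ by right continuity.

*Step 4: the cost.* Put $z=e^x$. We split the integral in Proposition 2 into three ranges. In the first two we use $D(\bar F_S\|\bar F_G)\le\Delta^2e^z$.

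- For $z\le1$, take $a=-1/n$ in (11). This range contributes $O(\tau^2n^7)$.
- For $1\le z\le n/2$, take $a=\lfloor z\rfloor$. Stirling's formula gives $|\Delta|=O(\tau n^3\sqrt z\,e^{-z})$, so this range contributes $O(\tau^2n^6)$.
- For $z\ge n/2$, take $a=n/2$. Markov's inequality gives $\bar F_S(x)\le2\,a!\,z^{-a}$. Since $D(\bar F_S\|\bar F_G)\le z\bar F_S+e^{-z}$, this range contributes $O(\sqrt n\,e^{-n/2})=O(\tau^2)$.

Altogether, $L_q=O(\tau^2n^7)=O(q^{-4}\ln^{15}q)$. ∎

### 6.3 Optimal Versus Order Permutation

Finally, we show that lexicographic sorting does not attain this rate.

**Proposition 3.** *As $q\to\infty$,*
$$\liminf_{d\to\infty}\mathbb E_{\underline p}C(\underline p,g_{ord})=\Omega\Big(\frac1{q\ln q}\Big).$$

**Proof.** The cost is at least the mutual information $I(Y_1;Y_2)$ of the two leading digits. We may sort in descending order, since this only relabels each digit. By the law of large numbers, the mass of the largest $\lfloor vm\rfloor$ probabilities tends to $\Lambda(v)$ in probability. In the limit, $Y_1$ and $Y_2$ are therefore the leading base-$q$ digits of a variable with density $-\ln v$ on $[0,1]$.

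Let $\beta=\lfloor q/2\rfloor/q$ and $E=\{Y_2<\beta q\}$. For $k\in\{0,1\}$ we have $P(Y_1=k)\sim(\ln q)/q$ and
$$P(E\mid Y_1=k)=\frac{\beta\ln q-\int_0^\beta\ln(k+x)\,dx}{\ln q-\int_0^1\ln(k+x)\,dx}=\beta+\frac{\alpha_k+o(1)}{\ln q},$$
where $\alpha_k=\frac12\int_0^{1/2}\ln\big(1+\frac1{2(k+x)}\big)dx$. Since $\alpha_0>\alpha_1$, one of these two conditional probabilities differs from $P(E)$ by $\Omega(1/\ln q)$. Pinsker's inequality then gives $I(Y_1;Y_2)=\Omega\big(\frac{\ln q}q\cdot\frac1{\ln^2q}\big)$. ∎

## 7 Discussion

We showed that a typical high-dimensional source has an unavoidable redundancy $L_q>0$, given by (2). For binary components it lies between $0.00684$ and $0.00687$ bits, so a fixed sorting rule is asymptotically within half a percent of the optimum. For components of $k$ bits the optimal redundancy is $16^{-k}$ up to factors polynomial in $k$, while the order permutation costs $\Omega(2^{-k}/k)$.

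Some questions remain. We do not have a closed form for $L_2$, and the logarithmic factors in Theorem 4 do not match. We also did not optimize the finite-dimensional error in Theorem 2, which our proof bounds by $10^6/m$ nats.

## Appendix A

We evaluate the entropy integral in the proof of Theorem 2. Let $N_k$ be the sum of the first $k$ coefficients of $(1+x)^{18}(1+x+\dots+x^{15})$, with $N_0=0$. The distribution function of $W$ equals $N_k/2^{22}$ at the integer $k$ and is linear between integers. By symmetry,
$$\int_0^\infty h_b(\bar F_S(x))\,dx=\delta\sum_{k=1}^{17}a_k,$$
where $a_k$ is the mean of $h_b$ on $[N_{k-1}/2^{22},N_k/2^{22}]$. A primitive of $h_b$ is
$$\tfrac12\big[v-v^2\ln v+(1-v)^2\ln(1-v)\big].$$
It gives the following values, rounded to six decimals.

| $k$ | $N_k$ | $a_k$ | $k$ | $N_k$ | $a_k$ |
|---|---|---|---|---|---|
| 1 | 1 | 0.000002 | 10 | 374172 | 0.254535 |
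| 2 | 20 | 0.000034 | 11 | 573312 | 0.351695 |
| 3 | 192 | 0.000290 | 12 | 804276 | 0.445681 |
| 4 | 1180 | 0.001574 | 13 | 1053804 | 0.527944 |
| 5 | 5228 | 0.006193 | 14 | 1311900 | 0.594065 |
| 6 | 17844 | 0.018821 | 15 | 1573056 | 0.642881 |
| 7 | 49024 | 0.046158 | 16 | 1835028 | 0.674800 |
| 8 | 112028 | 0.094398 | 17 | 2097152 | 0.690539 |
| 9 | 218790 | 0.165429 | | | |

The rounded values sum to $4.515039$. Allowing for rounding, $\sum_ka_k>4.51503$.

## Appendix B

We evaluate $\Phi(b)$ for $0.62\le b\le0.63$ by the trapezoidal rule, and bound the error by the classical Abel–Plana contour argument. Let $f(x)=\ln(1+e^{-2b\sinh x})$. Poisson summation, applied to $f(|x|)$, gives
$$\frac{f(0)}4+\frac12\sum_{k\ge1}f(k/2)=\int_0^\infty f(x)\,dx+2\sum_{l\ge1}\operatorname{Re}\int_0^\infty f(x)e^{4\pi ilx}dx.$$

The function $f$ is analytic on the half-strip $\operatorname{Re}x\ge0$, $0\le\operatorname{Im}x\le3/2$, and it decays uniformly there. We may therefore move each oscillatory integral to the path $0\to\frac32i\to\frac32i+\infty$.

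On the vertical part, $\operatorname{Im}f(iy)=-b\sin y$. Its contribution to the $l$th real part is
$$b\int_0^{3/2}e^{-4\pi ly}\sin y\,dy,$$
which differs from $b/(1+16\pi^2l^2)$ by at most $0.06\,e^{-6\pi l}$.

On the horizontal part, $|f(u+\frac32i)|\le-\ln(1-e^{-2bu\cos(3/2)})$. Its contribution is at most
$$\frac{\pi^2}{12b\cos(3/2)}\,e^{-6\pi l}<18.8\,e^{-6\pi l}$$
in absolute value.

Finally, $2\sum_{l\ge1}(1+16\pi^2l^2)^{-1}=\frac14\coth\frac14-1$, and the trapezoidal terms with $k\ge7$ contribute less than $10^{-9}$. Hence, with an error below $2.5\cdot10^{-7}$,
$$\Phi(b)\approx1+\ln b-\frac b4\coth\frac14+\frac{\ln2}4+\frac12\sum_{k=1}^6\ln\big(1+e^{-2b\sinh(k/2)}\big).$$
The three values in the proof of Theorem 3 are the values of this expression, rounded to seven decimals.
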